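# Randomized Sampling at the Landau Rate for Arbitrary Frequency Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of multivariate functions from independent, not necessarily identically distributed sampling points, such as a non-uniform grid perturbed by noise. Let $\Lambda$ be any set of $m$ frequencies in any dimension. We prove that $(1+\varepsilon)m$ such points, drawn without knowledge of $\Lambda$, control all trigonometric polynomials with frequencies in $\Lambda$ in a weighted $L^2$ norm. The logarithmic integral of the weight is bounded in terms of $\varepsilon$ alone. Hence least squares is stable outside a set of arbitrarily small measure, with no logarithmic oversampling. The normalized Gram determinant is at least $(c\varepsilon^2)^m$. Both bounds have the optimal dependence on $\varepsilon$ up to logarithmic factors. A Shannon type formula on $\mathbb R^n$ follows for every compact spectrum.

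## 1 Introduction and Formal Setting

Let $f^*$ be a function of $n$ variables, to be approximated from data $\mathbf z=\{(x_i,y_i)\}$ with $y_i\approx f^*(x_i)$. Zhou, Shi and Zhou [17], following [18], treated independent points $x_i$ with densities $p(\cdot-t_i)$, where the nodes satisfy $|t_i-hi|\le\Delta$. Their estimator is a high order Parzen window. Since the window is fixed before the points are drawn, its error bound tends to zero only if the number of points per window tends to infinity, even for noiseless data.

We ask how many such points are needed when the windows may depend on the sample. Resolving $m$ frequencies takes at least $m$ points. On $\mathbb R^n$ the corresponding lower bound is Landau's rate, the measure of the spectrum [9]. We show that any larger rate suffices, with bounds that depend neither on the spectrum nor on the dimension.

We work first on $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. Integrals without a specified domain are over $\mathbb T^n$.

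**Definition 1.1** A *sample* is a finite independent family $\mathbf x=(x_1,\dots,x_N)$ in which $x_i$ has density $p_i$ on $\mathbb T^n$ with $\int p_i\le1$. With probability $1-\int p_i$ the point $x_i$ is missing, and it is then omitted from all sums. The sample has *rate* $R$ if $\sum_ip_i\ge R$ almost everywhere.

For example, $N$ uniform i.i.d. points have rate $N$. So does one uniform point in each cell of a partition into $N$ cells of equal measure. The points of [17], with $1/h\in\mathbb N$ and $i\in\{0,\dots,1/h-1\}^n$, have rate $(1-o(1))h^{-n}$ modulo $\mathbb Z^n$ as $h,\Delta\to0$; see [17, Section 4].

For a set $\Lambda\subset\mathbb Z^n$ of $m$ frequencies, put $v(x)=(e^{2\pi i\lambda\cdot x})_{\lambda\in\Lambda}$. Let $\mathcal T_\Lambda$ be the space of functions $f=c^*v$ with $c\in\mathbb C^m$, and write
$$G=G(\mathbf x)=\sum_iv(x_i)v(x_i)^*,\qquad \|f\|_{\mathbf x}^2=\sum_i|f(x_i)|^2=c^*Gc .$$
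When $G$ is invertible, the function
$$K(x)=v(x)^*G^{-1}v(x)=\sup\{|f(x)|^2:f\in\mathcal T_\Lambda,\ \|f\|_{\mathbf x}\le1\}$$
is the factor by which least squares amplifies the noise variance at $x$.

For uniform i.i.d. points, $G$ is well conditioned once $N\ge Cm\log m$ [5, 7]. A linear number of points suffices if they are selected according to $\Lambda$ [2, 4]; see the survey [8]. There are also deterministic sets that serve for many spectra at once. They give sampling inequalities with constants depending on the spectrum [13], or uniqueness [3].

For random points that are not adapted to $\Lambda$, with $N=O(m)$, there are two obstacles. First, the inequality $\|f\|_2^2\le CN^{-1}\|f\|_{\mathbf x}^2$ is false. Already for $\Lambda=\{0,\dots,m-1\}$, a polynomial can concentrate in a gap of the sample of length about $(\log m)/N$. See [1] for this effect on $\mathbb R^n$, and [12] for a numerical study of the small eigenvalues of $G$. So part of the torus must be given a small weight.

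Second, no argument valid for all bounded orthonormal systems can make this part small. A leave-one-out argument, as in [6], gives $\mathbf E\int K/(1+K)\le m/(N+1)$. This controls $K$ only outside a set of measure about $m/N$, which is almost the whole torus when $N$ is close to $m$. For the first $m=2^k$ Walsh functions, the values on a set of measure about $e^{-N/m}$ are not determined by the sample at all.

## 2 Main Results

**Theorem 2.1** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$ and $B_\varepsilon=\frac C\varepsilon\log\frac2\varepsilon$. Let $\Lambda\subset\mathbb Z^n$ have $m$ elements, and let $\mathbf x$ be a sample of rate $R\ge(1+\varepsilon)m$. Then, with confidence $1-C_\varepsilon e^{-c_\varepsilon\sqrt m}$, we have*
$$\det(G/m)\ge(\varepsilon^2/C)^m,\tag{2.1}$$
*and there is a weight $w:\mathbb T^n\to(0,1]$ with $\int\log(1/w)\le B_\varepsilon$ such that*
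$$\int|f|^2w\le\frac1R\sum_i|f(x_i)|^2\qquad\forall f\in\mathcal T_\Lambda.\tag{2.2}$$
*The constants $C_\varepsilon,c_\varepsilon>0$ depend only on $\varepsilon$, and $w$ depends measurably on $\mathbf x$.*

For every $0<\delta<1$, we have $w\ge e^{-B_\varepsilon/\delta}$ outside a set of measure at most $\delta$. Off this set, which is the same for all $f$, (2.2) is an ordinary $L^2$ sampling inequality.

Summing (2.2) over a $\|\cdot\|_{\mathbf x}$-orthonormal basis gives $\int Kw\le1$. Jensen's inequality then yields two statements with no weight:
$$\exp\int\log|f|^2\le\frac{e^{B_\varepsilon}}R\|f\|_{\mathbf x}^2\quad\forall f\in\mathcal T_\Lambda,\qquad\quad\int\log(1+K)\le B_\varepsilon+\log2.\tag{2.3}$$

The first application is to learning.

**Corollary 2.2** *In Theorem 2.1, assume also $\sum_ip_i\le\kappa R$, and let $\mathcal A$ be the event described there. Let $f^*\in L^2(\mathbb T^n)$. Given $\mathbf x$, let the $y_i$ be independent, with means $f^*(x_i)$ and variances at most $\sigma^2$. Then the least squares fit $f_{\mathbf z}\in\mathcal T_\Lambda$ satisfies*
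$$\mathbf E\Big[1_{\mathcal A}\int|f_{\mathbf z}-f^*|^2w\Big]\le2(1+\kappa)\inf_{f\in\mathcal T_\Lambda}\|f^*-f\|_2^2+\frac{2\sigma^2m}R .$$

The second application is to the whole space. For a compact set $S\subset\mathbb R^n$ of positive measure $|S|$, let $PW_S$ consist of the functions $f(x)=\int_S\hat f(\omega)e^{2\pi i\omega\cdot x}d\omega$ with $\hat f\in L^2(S)$. Define
$$K_S(x)=\sup\Big\{|f(x)|^2:f\in PW_S,\ \sum_i|f(x_i)|^2\le1\Big\}.$$

**Theorem 2.3** *Let $p$ be a continuous probability density on $\mathbb R^n$, and let $\{t_i\}$ be a locally finite set of nodes invariant under $a\mathbb Z^n$ for some $a>0$. Let the $x_i$ be independent with densities $p(\cdot-t_i)$. If $0<\varepsilon\le1$ and $\sum_ip(x-t_i)\ge(1+\varepsilon)|S|$ for all $x$, then*
$$a^{-n}\int_{[0,a)^n}\mathbf E\log(1+K_S(x))\,dx\le B_{\varepsilon/2}+\log2 .$$
*Consequently, almost surely, for almost every $x$ there are numbers $\Phi_i(x)$ with $\sum_i|\Phi_i(x)|^2=K_S(x)<\infty$ such that*
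$$f(x)=\sum_if(x_i)\Phi_i(x)$$
*for every $f\in PW_S$ with square summable samples.*

Up to logarithmic factors, consecutive frequencies in one variable are the worst case in Theorem 2.1.

**Proposition 2.4** *Let $\Lambda=\{0,\dots,m-1\}$, and take $N=R=\lceil(1+\varepsilon)m\rceil$ uniform i.i.d. points. There are absolute constants $C_1,c_1>0$ such that the following holds for all sufficiently small $\varepsilon$.*

(i) *For large $m$, $\det(G/m)^{1/m}\le C_1\varepsilon^2\log^2(1/\varepsilon)$ with probability at least $1/2$.*

(ii) *Suppose that, with probability tending to one as $m\to\infty$, (2.2) holds for a weight $0<w\le1$ with $\int\log(1/w)\le B$. Then $B\ge c_1/(\varepsilon\log(1/\varepsilon))$.*

Theorem 2.1 and Corollary 2.2 are proved in Section 4, and the other two results in Section 5.

The bound (2.1) also gives information at the critical size. Take exactly $m$ uniform points, fix a small $t>0$, and add $\lceil\varepsilon m\rceil$ points with $\varepsilon=1/\log(1/t)$. The enlarged matrix $G/m$ has trace at most $2m$ and satisfies (2.1). By interlacing, the proportion of eigenvalues of the original $G/m$ below $t$ is $O(\log\log(1/t)/\log(1/t))$, with probability tending to one. Thus no limiting eigenvalue distribution has an atom at zero, whatever the frequencies. For consecutive frequencies this was suggested by the computations of Tucci and Whiting [16].

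We leave open whether $\int1/w$ can be bounded uniformly in $\Lambda$ when $R/m$ exceeds a large absolute constant.

## 3 Estimating the Determinant

Adding a sampling point increases $\log\det G$ by $\int\log(1+K)$ on average. We shall show that adding the *highest* frequency costs essentially at most the same amount. So the determinant stays under control if points are added slightly faster than frequencies.

Choose $\nu\in\mathbb Z^n$ such that $\lambda\mapsto\lambda\cdot\nu$ is injective on $\Lambda$, and number the frequencies so that $\lambda_1\cdot\nu<\dots<\lambda_m\cdot\nu$. Let $v_k$ consist of the first $k$ entries of $v$. For a positive definite $m\times m$ matrix $A$ with leading $k\times k$ blocks $A_k$, put
$$K_k=v_k^*A_k^{-1}v_k,\qquad U_k=\int\log(1+K_k),\qquad d_k=\log\frac{\det A_k}{\det A_{k-1}},$$
with $K_0=0$ and $\det A_0=1$.

The next lemma is the step that fails for Walsh functions. It uses Jensen's formula to bound a leading coefficient, as in Szegő's theory of orthogonal polynomials [15].

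**Lemma 3.1** *For every $\eta>0$ and every set $I\subset\{1,\dots,m\}$ of $r\ge1$ consecutive integers,*
$$\sum_{k\in I}\big(d_k+(1+\eta)U_k\big)\ge r\log(\eta r).$$

**Proof** Write $A=LL^*$ with $L$ lower triangular, and let $(\phi_k)=L^{-1}v$. Then $K_k=\sum_{j\le k}|\phi_j|^2$. The function $\phi_k$ involves only $\lambda_1,\dots,\lambda_k$, and its coefficient at $\lambda_k$ has modulus $e^{-d_k/2}$.

For each $x$, the function $\phi_k(x+t\nu)$ is a Laurent polynomial in $e^{2\pi it}$ whose leading coefficient has this modulus. Jensen's formula gives $\int_0^1\log|\phi_k(x+t\nu)|^2dt\ge-d_k$. Integrating in $x$, we get $\int\log|\phi_k|^2\ge-d_k$. By $-\log(1-y)\ge y$ and Jensen's inequality,
$$U_k-U_{k-1}\ge\int\frac{|\phi_k|^2}{1+K_k}\ge e^{-d_k-U_k}.$$

Let $I=\{a+1,\dots,a+r\}$ and $\gamma_k=\eta(a+r+1-k)$. Since $U_a\ge0$ and $\gamma e^{-y}\ge1+\log\gamma-y$, we have
$$\eta\sum_{k\in I}U_k\ge\sum_{k\in I}\gamma_k(U_k-U_{k-1})\ge r+\log(\eta^rr!)-\sum_{k\in I}(d_k+U_k).$$
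The lemma follows from $r!\ge(r/e)^r$. ∎

We regularize the determinant. For a parameter $H\ge1$, set
$$\tau=\frac m{e^H-1},\qquad \mathcal D(\mathbf x)=\log\det\big(\tau\,\mathrm{Id}+G(\mathbf x)\big).$$
Recall that
$$\det(A+vv^*)=(1+v^*A^{-1}v)\det A.\tag{3.1}$$
As $|v|^2=m$, adding one point increases $\mathcal D$ by an amount in $[0,H]$.

**Proposition 3.2** *Let $0<\eta\le1/2$. If $\mathbf x$ has rate $R\ge(1+4\eta)m$, then*
$$\mathbf E\,\mathcal D(\mathbf x)\ge m\log\frac{\eta^2m}2-mHe^{-\eta^2m/4}.$$

**Proof** For $0\le t\le R$, form $\mathbf x_t$ by keeping each point independently with probability $t/R$. Use the notation above with $A=\tau\,\mathrm{Id}+G(\mathbf x_t)$, and let $F_k(t)=\mathbf E\log\det A_k$. This is a polynomial in $t$.

Let $K_k^{(i)}$ be defined like $K_k$, with the $i$th point removed. It is independent of that point, and $K_k^{(i)}\ge K_k$ everywhere. Differentiating in each retention probability and using (3.1), we obtain
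$$F_k'(t)=\frac1R\sum_i\mathbf E\int\log\big(1+K_k^{(i)}\big)p_i\ \ge\ \mathbf E\,U_k\ \ge\ 0.\tag{3.2}$$

Set $F_k=0$ for $k\le0$ and $F_k=F_m$ for $k>m$. Let $b=\lceil\eta m\rceil$ and $\ell_0=m+b-1$. For $0\le\ell\le\ell_0$ define
$$S_\ell=\sum_{k=\ell-b+1}^{\ell}F_k,\qquad I_\ell=\{\ell-b+1,\dots,\ell\}\cap\{1,\dots,m\},\qquad r_\ell=\#I_\ell .$$
Then $S_0=0$, $S_{\ell_0}=bF_m$ and $\sum_\ell r_\ell=bm$. Also $S_\ell-S_{\ell-1}=\mathbf E\sum_{k\in I_\ell}d_k$. Hence (3.2) and Lemma 3.1 give
$$(1+\eta)S_\ell'+S_\ell-S_{\ell-1}\ge r_\ell\log(\eta r_\ell),\qquad1\le\ell\le\ell_0.$$

Put $E_\ell=\sum_{j=1}^\ell r_j\log(\eta r_j)-S_\ell$. Then $E_0=0$ and
$$(1+\eta)E_\ell'+E_\ell\le E_{\ell-1},\qquad E_\ell(0)=\sum_{j=1}^\ell r_j\log\frac{\eta r_j}\tau\le bmH .$$
Let $\pi_\ell(t)$ be the probability that a Poisson variable with mean $t/(1+\eta)$ is smaller than $\ell$. We have $\pi_0=0$, and for $\ell\ge1$,
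$$(1+\eta)\pi_\ell'+\pi_\ell=\pi_{\ell-1},\qquad\pi_\ell(0)=1.$$
By induction on $\ell$, with the integrating factor $e^{t/(1+\eta)}$, it follows that $E_\ell\le bmH\pi_\ell$ on $[0,R]$.

Since $R/(1+\eta)\ge(1+2\eta)m$ and $\ell_0\le(1+\eta)m$, the Chernoff bound gives $\pi_{\ell_0}(R)\le e^{-\eta^2m/4}$. By convexity of $r\log r$,
$$\sum_{\ell=1}^{\ell_0}r_\ell\log(\eta r_\ell)\ge bm\log\frac{\eta bm}{\ell_0}\ge bm\log\frac{\eta^2m}2 .$$
Insert these two estimates into $E_{\ell_0}(R)\le bmH\pi_{\ell_0}(R)$ and divide by $b$. ∎

A standard exponential martingale argument converts this into a bound with high confidence, at a small cost in the rate.

**Lemma 3.3** *Let $0<\eta<1$, and form $\mathbf x'$ from a sample $\mathbf x$ by deleting each point independently with probability $\eta$. With confidence $1-e^{-\eta m/H}$,*
$$\mathcal D(\mathbf x)\ge\mathbf E\,\mathcal D(\mathbf x')-m .$$

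**Proof** Only the law of $\mathbf x'$ matters, so take it independent of $\mathbf x$. Put
$$Z_j=\mathbf E\big[\mathcal D(x_1,\dots,x_j,x'_{j+1},\dots,x'_N)\mid x_1,\dots,x_j\big].$$
Fix $x_1,\dots,x_{j-1}$, and let $Y$ be the value of $Z_j$ when $x_j$ is missing. Then $Z_j=Y+g(x_j)$ with $0\le g\le H$, and $Z_{j-1}=Y+(1-\eta)\int gp_j$.

For $\theta=\eta/H$ and $0\le y\le H$ we have $e^{-\theta y}\le1-(1-\eta)\theta y$. Thus $e^{-\theta Z_j}$ is a supermartingale. Since $Z_0=\mathbf E\,\mathcal D(\mathbf x')$ and $Z_N=\mathcal D(\mathbf x)$, Markov's inequality finishes the proof. ∎

## 4 Deriving the Sampling Inequality

The weight is built by a variant of the barrier method of Batson, Spielman and Srivastava [2]. Randomized forms of that method appear in [4, 14]. For a set $I$ of indices, let $\mathbf x^I$ be the sample with these indices removed.

**Proposition 4.1** *Let $I\subset\{1,\dots,N\}$ be fixed. With confidence $1-e^{-m/H}$, there are functions $g_i:\mathbb T^n\to[0,H]$, $i\in I$, such that*
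$$\sum_{i\in I}\int g_ip_i\le4\big(\mathcal D(\mathbf x)-\mathcal D(\mathbf x^I)+m\big)\tag{4.1}$$
*and*
$$\sum_{i\in I}\int|f|^2(e^{-g_i}-e^{-H})p_i\le4\big(\|f\|_{\mathbf x}^2+\tau\|f\|_2^2\big)\qquad\forall f\in\mathcal T_\Lambda.\tag{4.2}$$

**Proof** Start with $A=\tau\,\mathrm{Id}+G(\mathbf x^I)$, and reveal the points indexed by $I$ one at a time. Before revealing $x_i$, use the current matrix $A$ to define
$$k_i=v^*A^{-1}v,\qquad g_i=\min\{\log(1+k_i),H\},\qquad a_i=\int g_ip_i,\qquad M_i=\frac14\int\frac{vv^*}{1+k_i}\,p_i .$$
Then replace $A$ by $A-M_i+v(x_i)v(x_i)^*$.

Since $k_i/(1+k_i)\le\min\{1,g_i\}$, the number $\rho=\operatorname{tr}(A^{-1}M_i)$ is at most $\frac14\min\{1,a_i\}$. Hence $A-M_i$ is positive definite, and
$$\log\det(A-M_i)-\log\det A\ge\log(1-\rho)\ge-a_i/3 .$$
By (3.1) and $(A-M_i)^{-1}\succeq A^{-1}$, the new point then increases the logarithm of the determinant by at least $g_i(x_i)$.

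The final matrix is $\tau\,\mathrm{Id}+G(\mathbf x)-\sum_{i\in I}M_i$. Its positivity gives (4.2), because $e^{-g_i}-e^{-H}\le1/(1+k_i)$. Its determinant is at most $e^{\mathcal D(\mathbf x)}$, so
$$\sum_{i\in I}g_i(x_i)-\frac13\sum_{i\in I}a_i\le\mathcal D(\mathbf x)-\mathcal D(\mathbf x^I).$$

Finally, $e^{-y}\le1-\frac35y$ on $[0,1]$. Thus the conditional mean of $e^{-g_i(x_i)/H}$, given the points already revealed, is at most $e^{-3a_i/(5H)}$. By Markov's inequality,
$$\sum_{i\in I}g_i(x_i)\ge\frac35\sum_{i\in I}a_i-m$$
with confidence $1-e^{-m/H}$. As $\frac35-\frac13\ge\frac14$, this gives (4.1). ∎

To remove the regularization we use a theorem of Nazarov [10, 11]. It provides an absolute constant $C_0$ such that, for every trigonometric polynomial $f$ in one variable with at most $m$ terms and every measurable $E\subset\mathbb T$ with $|E|\le1/6$,
$$\int_{\mathbb T}|f|^2\le e^{C_0(1+m|E|)}\int_{\mathbb T\setminus E}|f|^2.\tag{4.3}$$

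**Lemma 4.2** *If $f\in\mathcal T_\Lambda$ and $E\subset\mathbb T^n$ has $|E|\le1/12$, then*
$$\|f\|_2^2\le e^{C_0(1+2m|E|)}\int_{\mathbb T^n\setminus E}|f|^2 .$$

**Proof** We may assume $|E|>0$. For $L\in\mathbb N$, let $\nu_L=(1,L,\dots,L^{n-1})$ and $e_L(x)=\int_0^11_E(x+t\nu_L)\,dt$. Each nonzero integer vector is orthogonal to only finitely many $\nu_L$. By Parseval's identity, $e_L\to|E|$ in $L^2$.

Apply (4.3) to $t\mapsto f(x+t\nu_L)$ for each $x$ with $e_L(x)\le2|E|$, and integrate over these $x$. The remaining $x$ form a set whose measure tends to zero, and $f$ is bounded. Letting $L\to\infty$ proves the lemma. ∎

**Proof of Theorem 2.1** Suppose first that $R=(1+\varepsilon)m$. Deleting points decreases $G$. After keeping $x_i$ with probability $R/\sum_jp_j(x_i)$, we may therefore assume $\sum_ip_i=R$. Set
$$q=\lceil10/\varepsilon\rceil,\qquad\eta=1/q,\qquad B_0=4q\big(\log(12q^2)+3\big),\qquad H=(2+2C_0B_0)\sqrt m .$$
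By enlarging $C_\varepsilon$, we may assume that $m$ exceeds any given constant depending on $\varepsilon$. In particular, $\tau\le1$ and $He^{-\eta^2m/4}\le1$.

*Step 1: determinants.* Assign each index, independently and uniformly, to one of $q$ groups $I_1,\dots,I_q$. Each $\mathbf x^{I_j}$ is a sample of rate $(1-\eta)R$, and $(1-\eta)^2R\ge(1+4\eta)m$. By Proposition 3.2 and Lemma 3.3, with confidence $1-qe^{-\eta m/H}$,
$$\mathcal D(\mathbf x^{I_j})\ge m\log\frac{\eta^2m}2-2m,\qquad j=1,\dots,q.\tag{4.4}$$

The number of points present has mean $R\le2m$. By the Chernoff bound it is at most $5m$ with confidence $1-e^{-m}$. In that case $\operatorname{tr}G\le5m^2$, so $\mathcal D(\mathbf x)\le m\log(6m)$. Therefore
$$\mathcal D(\mathbf x)-\mathcal D(\mathbf x^{I_j})\le m\big(\log(12q^2)+2\big).$$

*Step 2: the weight.* Conditionally on the groups, apply Proposition 4.1 to each $I_j$. With confidence $1-qe^{-m/H}$ this provides $g_i$ for every index $i$. Define
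$$w_0=\exp\Big(-\frac1R\sum_ig_ip_i\Big).$$
Summing (4.1) over the groups gives $\int\log(1/w_0)\le B_0$. By convexity, $w_0\le R^{-1}\sum_ie^{-g_i}p_i$. Summing (4.2), and using $R\ge m$ and $\tau\le2me^{-H}$, we find
$$\int|f|^2w_0\le\frac{8q+1}{e^{H}}\|f\|_2^2+\frac{4q}m\|f\|_{\mathbf x}^2\qquad\forall f\in\mathcal T_\Lambda.\tag{4.5}$$

*Step 3: removing the regularization.* The set $E=\{w_0<e^{-\sqrt m}\}$ has measure at most $B_0/\sqrt m\le1/12$. By Lemma 4.2 and the choice of $H$,
$$e^{-H}\|f\|_2^2\le e^{C_0-\sqrt m}\int|f|^2w_0.\tag{4.6}$$
For large $m$, the first term on the right of (4.5) is thus at most half of the left side. Hence
$$\int|f|^2w_0\le\frac{8q}m\|f\|_{\mathbf x}^2\qquad\forall f\in\mathcal T_\Lambda.\tag{4.7}$$

Together, (4.6) and (4.7) show that $\tau\|f\|_2^2\le\|f\|_{\mathbf x}^2$ for large $m$. This means $\tau\,\mathrm{Id}+G\preceq2G$. By (4.4),
$$\det G\ge2^{-m}e^{\mathcal D(\mathbf x)}\ge\Big(\frac{\eta^2m}{4e^2}\Big)^m,$$
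which is (2.1). The total probability of failure is at most $2qe^{-\eta m/H}+e^{-m}$, which has the stated form.

*Step 4: general rates.* A sample of rate $R\ge(1+\varepsilon)m$ also has rate $(1+\varepsilon)m$, so (2.1) holds for it. For (2.2), enlarge $\Lambda$ to a set of $m'=\lfloor R/(1+\varepsilon)\rfloor$ frequencies and apply (4.7) to that set. Since $R\le4m'$, the weight $w=w_0/(32q)$ satisfies (2.2), and
$$\int\log(1/w)\le B_0+\log(32q)\le B_\varepsilon .$$

The deletions and the groups can be generated by auxiliary random variables independent of $\mathbf x$. By Fubini's theorem we can fix their values without lowering the confidence. Then $w$ is a measurable function of $\mathbf x$. ∎

**Proof of Corollary 2.2** Let $f_\Lambda$ be the orthogonal projection of $f^*$ onto $\mathcal T_\Lambda$, and let $g=f^*-f_\Lambda$. On $\mathcal A$, the sample vector of $f_{\mathbf z}-f_\Lambda$ is the orthogonal projection of $\big(g(x_i)+y_i-f^*(x_i)\big)_i$ onto a subspace of dimension $m$. Hence
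$$\mathbf E\big[1_{\mathcal A}\|f_{\mathbf z}-f_\Lambda\|_{\mathbf x}^2\big]\le\kappa R\|g\|_2^2+m\sigma^2 .$$
By (2.2) and $w\le1$,
$$\int|f_{\mathbf z}-f^*|^2w\le2\|g\|_2^2+\frac2R\|f_{\mathbf z}-f_\Lambda\|_{\mathbf x}^2 .$$
The two bounds give the claim. ∎

## 5 The Whole Space and Sharpness

**Proof of Theorem 2.3** By rescaling, take $a=1$. Write $S_\gamma=S+[-\gamma,\gamma]^n$. Since $S$ is compact, we can choose $\gamma>0$ with
$$\rho:=(1+\varepsilon/2)|S_{2\gamma}|<(1+\varepsilon)|S| .$$
For an integer $L\ge1/\gamma$, let $V_L$ be the space of trigonometric polynomials with frequencies in $S_\gamma\cap L^{-1}\mathbb Z^n$. Its dimension tends to infinity and is at most $L^n|S_{2\gamma}|$. For a cube $Q$ of side $L$, put
$$K_Q(x)=\sup\Big\{|g(x)|^2:g\in V_L,\ \sum_{x_i\in Q}|g(x_i)|^2\le1\Big\}.$$

Let $Q_L=[0,L)^n$. By continuity and compactness, finitely many of the functions $p(\cdot-t_i)$ have sum at least $\rho$ on $Q_L$. Regard the corresponding points as missing when they fall outside $Q_L$, and divide them by $L$. They form a sample of rate $\rho L^n$ on $\mathbb T^n$. For $T>0$ let $\varphi(y)=\min\{\log(1+y),T\}$. Theorem 2.1 and (2.3) give
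$$\limsup_{L\to\infty}L^{-n}\int_{Q_L}\mathbf E\,\varphi(K_{Q_L}(x))\,dx\le B_{\varepsilon/2}+\log2.\tag{5.1}$$

For $u\in(0,1)^n$ let $Q_L^u=Q_L-\lfloor Lu\rfloor$, with integer parts taken coordinatewise. The law of the point set is invariant under $\mathbb Z^n$. So the quantity under the upper limit in (5.1) equals
$$\int_{(0,1)^n}\int_{[0,1)^n}\mathbf E\,\varphi(K_{Q_L^u}(x))\,dx\,du .$$
By Fatou's lemma, followed by $T\to\infty$, it suffices to prove that almost surely
$$K_S(x)\le\liminf_{L\to\infty}K_{Q_L^u}(x)\qquad\text{for all }x,u.\tag{5.2}$$

The expected number of points in $[-L,L]^n$ is $O(L^n)$. By the Borel–Cantelli lemma, their number is almost surely $O(L^{n+2})$. Fix such a realization, and fix $x$, $u$ and $f\in PW_S$ with $\sum_i|f(x_i)|^2\le1$.

Take a Schwartz function $\psi$ with spectrum in $[-\gamma,\gamma]^n$ and $|\psi|\le\psi(0)=1$. The function $F=f\,\psi(\cdot-x)$ decays faster than any power and has spectrum in $S_\gamma$. Its periodization $g_L=\sum_{j\in\mathbb Z^n}F(\cdot+Lj)$ therefore belongs to $V_L$. The distance from $x$ to the complement of $Q_L^u$ is of order $L$, so $\sup_{Q_L^u}|g_L-F|$ decays faster than any power of $L$. It follows that
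$$g_L(x)\to f(x),\qquad\limsup_{L\to\infty}\sum_{x_i\in Q_L^u}|g_L(x_i)|^2\le1 .$$
This proves (5.2).

By periodicity, $K_S$ is almost surely finite almost everywhere. When $K_S(x)<\infty$, the map $(f(x_i))_i\mapsto f(x)$ is a well defined functional of norm $K_S(x)^{1/2}$ on a subspace of $\ell^2$. The Riesz representation theorem provides the numbers $\Phi_i(x)$. ∎

**Proof of Proposition 2.4** (i) Write $z_j=e^{2\pi ix_j}$. For a set $I$ of indices, put $s_k(I)=\sum_{j\in I}z_j^k$, and let $s_k$ be the sum over all $N$ indices. The Cauchy–Binet and Vandermonde formulas give
$$\log\det G\le N\log2+\max_{\#I=m}\ \sum_{j,l\in I,\ j\ne l}\log|z_j-z_l| .$$
Let $r=1-1/m$. We have $r|z_j-z_l|^2\le|1-rz_j\bar z_l|^2$. Adding the diagonal terms and expanding the logarithm, we see that the last sum is at most
$$m\log m+\frac m2-\sum_{k\ge1}\frac{r^k}k|s_k(I)|^2.\tag{5.3}$$

Put $\theta=\varepsilon\log(1/\varepsilon)$ and
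$$\chi(x)=\sum_{k\ge\theta^2m}\frac{r^k}k\cos2\pi kx,\qquad Y_j=\sum_{l=1}^N\chi(x_j-x_l).$$
From $|s_k(I)|^2\ge|s_k|^2-2\operatorname{Re}\big(\bar s_k\sum_{j\notin I}z_j^k\big)$ we obtain
$$\sum_{k\ge1}\frac{r^k}k|s_k(I)|^2\ge\sum_{j=1}^NY_j-2\sum_{j\notin I}Y_j.\tag{5.4}$$

For small $\varepsilon$ and large $m$, we have $\int\chi=0$, $\int\chi^2\le1/(\theta^2m)$ and
$$\|\chi\|_\infty=\chi(0)=2\log(1/\theta)+O(1)\le1/\theta,$$
with an absolute implied constant. The sum $\sum_jY_j$ has mean $N\chi(0)$ and variance $2N(N-1)\int\chi^2\le8m/\theta^2$. So it is at least $m(\chi(0)-1)$ with probability tending to one.

Next, $e^y\le1+y+y^2$ on $[-1,1]$ and $N\le2m$, which gives $\mathbf E\,e^{\theta Y_j}\le e^3$. Hence $\sum_je^{\theta Y_j}\le4e^3N$ with probability at least $3/4$. Let $d=N-m$, so that $\varepsilon m\le d\le2\varepsilon m$. On this event, Jensen's inequality shows that for every $I$ of size $m$,
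$$\sum_{j\notin I}Y_j\le\frac d\theta\log\frac{4e^3N}d=O(m),$$
again with an absolute constant. By (5.3) and (5.4),
$$\log\det(G/m)\le2m\log\theta+O(m)$$
with probability at least $1/2$. This is (i).

(ii) Let $\varepsilon'=C_2\theta$, where the absolute constant $C_2\ge1$ satisfies $C_2^2\ge eCC_1$. For small $\varepsilon$ we have $\varepsilon<\varepsilon'\le1$. Add independent uniform points until there are $N'=\lceil(1+\varepsilon')m\rceil$. By (i) and (2.1), the new points increase $\log\det G$ by at least $m$ with probability at least $1/2-o(1)$.

By (3.1), this increase is at most $\sum_{N<j\le N'}\log(1+K(x_j))$, where $K$ belongs to the first $N$ points. On the event assumed in (ii), the argument for (2.3) bounds the conditional mean of this sum by $\varepsilon'm(B+\log2)$ for large $m$. Markov's inequality now gives $\varepsilon'(B+\log2)\ge1/2$, which proves (ii) for small $\varepsilon$. ∎
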